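\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PTV}{(\mathcal{P}_{TV})}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\re}{Re}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}

\title{A Staircase Law for Soft Recovery of Real Peaks\\ From Low-Pass Fourier Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well total variation minimization locates an isolated peak of a real measure on the circle from exact low Fourier coefficients. The measure has norm one, and the peak lies at least $D$ Nyquist cells from the rest of it, which is arbitrary. Consider a radius of $\ell+\eps$ cells, with $\ell\geq 1$ an integer and $\eps\in[0,1]$. If $D\geq 10\ell$ and the cut-off frequency is at least $20D$, the critical weight of the peak is
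$(\ell!)^2D^{1-2\ell}(\ell+\eps D)^{-2}$,
up to a factor $C^\ell$. Above it, every minimizer has mass of the correct sign within the radius. Below it, a Zolotarev polynomial yields a signal whose unique minimizer vanishes there. The radius of soft recovery is therefore quantized: for weight $D^{-\kappa}$, where $\kappa>1$ is not an odd integer, its worst-case value tends to the integer nearest to $\kappa/2$ as $D\to\infty$. For the same signals, Flinth's soft certificates cannot guarantee a radius below about $\pi^{-1}\kappa\log D$.
\end{abstract}

\section{Introduction}

In \emph{super-resolution}, a measure $\mu_0$ is to be recovered from finitely many of its Fourier coefficients. We work on the circle $\T=\R/2n\Z$ with the measurements
\[
A\mu=\Big(\int_\T e^{-i\pi kt/n}\,d\mu(t)\Big)_{|k|\leq n},
\]
so that the unit of length is one \emph{Nyquist cell}, half of the shortest observed wavelength. The standard convex program for this task is
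\begin{align}
\min \Vert\mu\Vert_{TV}\ \text{ subject to }\ A\mu=A\mu_0. \tag{$\mathcal{P}_{TV}$}
\end{align}
It recovers $\mu_0$ exactly if $\mu_0$ consists of peaks which are \emph{all} well separated \cite{CF}.

A signal may well contain one isolated peak of interest together with clusters or diffuse parts that cannot be resolved. For such situations, Flinth \cite{Fl} developed a theory of \emph{soft recovery} for general atomic norms. Applied to $\PTV$, it gives statements of the following kind:
\begin{quote}
If $\mu_0$ has a peak of relative weight $|c|$ and a suitable dual certificate exists, then every solution has a support point within distance $\Delta$ of that peak.
\end{quote}
Theorem 4.6 and Example 4.7 of \cite{Fl} give a sufficient trade-off between the weight, the radius $\Delta$ and the separation $D$ (there called $\Delta_{sep}$). We ask for the best possible trade-off in the case of Fourier measurements. The answer is much better than certificates of this kind can show, and it depends on the radius in steps.

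\subsection{Main Results}

\begin{defi}
A real measure $\mu_0=c\delta_0+\nu$ on $\T$ is \emph{admissible}, with peak weight $c\neq0$ and separation $D$, if $\Vert\mu_0\Vert_{TV}=1$ and $\nu$ vanishes on $(-D,D)$.
\end{defi}

No other assumption is made on the background $\nu$. For an integer $\ell\geq1$ and $\eps\in[0,1]$, put
\[
\Gamma=\Gamma(\ell,\eps)=\frac{(\ell!)^2}{D^{2\ell-1}(\ell+\eps D)^2}.
\]

\begin{theo}\label{th:main}
There is an absolute constant $C$ with the following property. Let $\ell\geq1$ be an integer, $\eps\in[0,1]$, $\Delta=\ell+\eps$, $D\geq10\ell$ and $n\geq20D$.
\begin{enumerate}[(i)]
\item If $0<|c|\leq C^{-\ell}\Gamma$, there is a finitely supported admissible $\mu_0$ with peak weight $c$ for which $\PTV$ has a unique solution, and this solution vanishes on $(-\Delta,\Delta)$.
\item If $|c|\geq C^{\ell}\Gamma$, then for every admissible $\mu_0$ with peak weight $c$ and every solution $\mu_*$ of $\PTV$, the positive part of $\sgn(c)\mu_*$ has mass at least $C^{-\ell}|c|$ in $(-\Delta,\Delta)$.
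\end{enumerate}
\end{theo}

For fixed $\ell$ and large $D$, the critical weight has order $D^{-1}$ at radius $1$, order $D^{-3}$ at every fixed radius in $(1,2]$, order $D^{-5}$ at every fixed radius in $(2,3]$, and so on. Each drop takes place immediately after an integer. Solving for the radius gives the following.

\begin{cor}\label{cor:stairs}
Let $\ell\geq1$ be an integer and $2\ell-1<\kappa<2\ell+1$. Let $R$ be the supremum of $\dist(0,\supp\mu_*)$ over all admissible signals with $|c|=D^{-\kappa}$ and all solutions $\mu_*$. For $D\geq D_0(\kappa)$ and $n\geq20D$,
\[
K^{-1}D^{-(2\ell+1-\kappa)/2}\leq R-\ell\leq K D^{-(2\ell+1-\kappa)/2},
\]
where $K$ depends only on $\ell$.
\end{cor}

Thus a peak can become lighter by a factor of almost $D^2$ while its worst-case displacement stays essentially the same. Soft certificates behave differently. Proposition \ref{prop:cert} shows that to be available for all admissible signals, they need $|c|>1/\cosh(1.01\pi\Delta)$, however large $D$ is.

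\subsection{Related work}

Exact recovery for peaks separated by four cells (and $n\geq128$) was proved in \cite{CF}. Bounds on the displacement of individual peaks under noise appear in \cite{FG,ACG,DP}. They assume that the whole signal is separated, or that it has an exact dual certificate. Soft recovery removes this assumption, and was applied to antenna arrays in \cite{BCF}. For non-negative measures, \cite{CDH} studies how well heavy regions are determined by noisy Fourier data, independently of any particular program.

On the negative side, \cite{DP,DD} give signals which $\PTV$ does not recover exactly. The structure of the minimizers, including solutions supported on equispaced combs, is described in \cite{BL,Co,DDF}. To our knowledge, none of these works determines how the loss of an isolated peak depends on its distance to an arbitrary background. The best earlier guarantee we know of in this setting is the certificate of \cite{Fl}.

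Several of our tools are classical. Peaks of opposite sign in a minimizer are at least one cell apart by Bernstein's inequality, as observed in \cite{DP}. Comparing a bounded polynomial with a cosine of top frequency goes back to M.~Riesz and to Duffin and Schaeffer \cite{DS}. The polynomials in Section \ref{sec:ex} are Zolotarev's \cite{Ac}; we derive the properties we need.

\subsection{Organization of the Paper}

Section \ref{sec:pre} collects basic facts. Section \ref{sec:guar} proves the guarantee in Theorem \ref{th:main}, and Section \ref{sec:ex} constructs the matching examples. Section \ref{sec:cons} contains the consequences and the comparison with soft certificates. The proofs of two technical lemmas are in the Appendix.

\section{$TV$-Minimization From Low-Pass Data}\label{sec:pre}

The letter $C$ denotes absolute constants which may change from line to line. We identify functions and measures on $\T$ with $2n$-periodic ones on $\R$.

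\subsection{Dual Polynomials}

Let $\calT_n$ be the space of real trigonometric polynomials of degree at most $n$ in $\pi t/n$. By the Hahn--Banach theorem, the optimal value of $\PTV$ for real $\mu_0$ is the maximum of $\int p\,d\mu_0$ over $p\in\calT_n$ with $|p|\leq1$. This holds whether we minimize over real or complex measures. We call a maximizer $p$ a \emph{dual polynomial}. Every solution $\mu_*$ is then real, and
\begin{equation}\label{eq:kkt}
\supp\mu_*^+\subseteq\{p=1\},\qquad \supp\mu_*^-\subseteq\{p=-1\}.
\end{equation}
Conversely, a feasible measure satisfying \eqref{eq:kkt} for some $p\in\calT_n$ with $|p|\leq1$ is a solution. If $p$ is not constant, it is the only one, since $\{|p|=1\}$ has at most $2n$ points and $A$ is injective on measures supported there.

For $p\in\calT_n$ with $|p|\leq1$ we will use the inequalities of Bernstein and Szeg\H{o} (see \cite{Bo,DS}):
\begin{equation}\label{eq:bern}
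p'^2+\pi^2p^2\leq\pi^2,\qquad |p''|\leq\pi^2,\qquad |p(x+iy)|\leq e^{\pi|y|}.
\end{equation}
The first says that $\arccos p$ is $\pi$-Lipschitz. In particular, $\{p=1\}$ and $\{p=-1\}$ are at distance at least $1$.

\subsection{Test Functions}

\begin{lem}\label{lem:test}
Let $0<N\leq2n$. Let $q$ be entire of exponential type at most $\pi$, with $|q(t)|\leq B(N/|t|)^3$ for real $|t|\geq N$. If $\mu,\mu'$ have norm at most $1$ on $\T$ and $A\mu=A\mu'$, then
$\big|\int_{(-N,N)}q\,d(\mu-\mu')\big|\leq5B$.
\end{lem}
\begin{proof}
By the Paley--Wiener theorem, the periodization $\sum_r q(t+2nr)$ has degree at most $n$. Hence $\int_\R q\,d(\mu-\mu')=0$. A half-open interval of length $N$ has $|\mu-\mu'|$-measure at most $2$, so the region $|t|\geq N$ contributes at most $4B\sum_{r\geq1}r^{-3}\leq5B$.
\end{proof}

Both halves of the proof use a smooth cut-off at a scale $N\in\mathbb{N}$. Let $w(u)=\max(0,1-|u-2|)$, so that $\sum_jw(j/N)=N$, and define
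\[
U(t)=\sum_{N<j<3N}\frac{w(j/N)}{j-t}.
\]

\begin{lem}\label{lem:U}
For $|t|\leq8N$, we have $|U(t)|\leq C/\dist(t,\Z)$.
\end{lem}
\begin{proof}
Let $k$ be an integer nearest to $t$. Then
\[
U(t)=\sum_{|j-k|\leq11N}\frac{w(j/N)-w(k/N)}{j-t}+w(k/N)\sum_{|i|\leq11N}\frac1{i+k-t}.
\]
Each term of the first sum has modulus at most $2/N$. Pairing $i$ with $-i$ bounds the second sum by $|k-t|^{-1}+2$.
\end{proof}

\section{A Guarantee That Uses the Separation}\label{sec:guar}

A soft certificate uses only that $\mu_*$ is feasible and has norm at most $1$. We will also use that $\mu_*$ changes sign slowly. Throughout this section, the parameters are as in Theorem \ref{th:main}, and we may assume $c>0$.

Fix a dual polynomial $p$. Let $b_\ell$ be the smallest $t\geq\Delta$ with $p(t)=1$. For $j\geq\ell$, let $b_{j+1}$ be the smallest $t>b_j$ with $p(t)=(-1)^{j+1-\ell}$. If there is no such point, the value is $+\infty$. Define $b_{-\ell},b_{-\ell-1},\dots$ in the same way, moving left from $-\Delta$. Consecutive finite points are at least $1$ apart.

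This spacing alone would lead to the exponent $2\Delta-1$. The next lemma is the source of the steps. It says that points which start out behind the integer lattice must, on average, fall further behind.

\begin{lem}\label{lem:lag}
Let $N\geq\ell+2$ be an integer. After moving the origin by at most $1-\eps$, there are numbers $\eta_j\in[0,1]$, $|j|\geq\ell$, with $\eta_{\pm\ell}=0$, such that
\[
\pm b_{\pm j}\geq j+2\eta_{\pm j}\quad(j\geq\ell),\qquad
E:=\exp\Big(\sum_{\ell<|j|\leq N}\frac{\eta_j}{|j|}\Big)\geq C^{-\ell}(\ell+\eps N).
\]
\end{lem}

The proof is in Section \ref{sec:lagproof}. Part (ii) of Theorem \ref{th:main} is an immediate consequence of the following estimate.

\begin{theo}\label{th:guar}
For every admissible $\mu_0$ with $c>0$ and every solution $\mu_*$,
\[
c\leq C^\ell\big(\Gamma+\mu_*^+((-\Delta,\Delta))\big).
\]
\end{theo}

\begin{proof}
Let $N=\lfloor D\rfloor-1$, so that $N\geq9\ell$ and $N\geq0.8D$. Move the origin as in Lemma \ref{lem:lag}. The peak is now at a point $x_0$ with $|x_0|\leq1-\eps$. The interval $I=(x_0-\Delta,x_0+\Delta)$ lies in $[-\ell-1,\ell+1]$, and $\mu_0=c\delta_{x_0}$ on $(-N,N)$. We construct a test function whose sign is opposite to that of $\mu_*$ on $(-N,N)\setminus I$.

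\medskip\noindent{\bf Step 1: The zeros.} We define $z_\ell,z_{\ell+1},\dots$ recursively. At stage $k$, let $b$ be the first of $b_\ell,b_{\ell+1},\dots$ which has not yet been used.
\begin{itemize}
\item If $b<k+4$, use it: put $z_k=b$ and go to stage $k+1$.
\item Otherwise put $z_k=z_{k+1}=k+3$ and go to stage $k+2$.
\end{itemize}
Until the second rule is applied, $z_k=b_k$. From then on, the first unused point at stage $k$ is always at least $k+2$. Hence $k+2\eta_k\leq z_k\leq k+4$ for all $k$.

Now replace $z_k$ by $\min(z_k,N)$ for $k\leq N$, and by $k$ for $k>N$. Define $z_{-k}$ symmetrically. We obtain
\begin{equation}\label{eq:z}
|j|\leq|z_j|\leq|j|+4\quad(|j|\geq\ell),\qquad |z_j|\geq|j|+2\eta_j\quad(\ell\leq|j|\leq N-2).
\end{equation}
In $(-N,N)$, the points occurring an odd number of times among the $z_j$ are exactly the $b_j$ in that interval. Put
\[
q(t)=W(t)\prod_{j\geq\ell}\Big(1-\frac t{z_j}\Big)\Big(1-\frac t{z_{-j}}\Big),\qquad
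W(t)=U(t)+U(-t)=\sum_{N<j<3N}\frac{2j\,w(j/N)}{j^2-t^2}.
\]
The poles of $W$ are cancelled by zeros of the product. So $q$ is entire, and it is $\sin\pi t$ times a rational function.

\medskip\noindent{\bf Step 2: The signs.} Since $W>0$ on $(-N,N)$, we have $q\geq0$ on the part of $(b_{-\ell},b_\ell)$ in that interval. By \eqref{eq:kkt}, all positive mass of $\mu_*$ in $(b_{-\ell},b_\ell)$ lies in $I$. On $[b_j,b_{j+1})\cap(-N,N)$, $j\geq\ell$, we have $(-1)^{j-\ell}q\leq0$, while $(-1)^{j-\ell}\mu_*\geq0$ by \eqref{eq:kkt}. The left side is symmetric. Therefore
\begin{equation}\label{eq:sign}
\int_{(-N,N)}q\,d\mu_*\leq\mu_*^+(I)\,\sup_I|q|.
\end{equation}

\medskip\noindent{\bf Step 3: Size near the peak.} For $|t|\leq N/2$ we have $2/3\leq W(t)\leq8/3$. By \eqref{eq:z}, the $j$-th pair of factors of $q$ differs from $1$ by at most $(t^2+4|t|)/j^2$. As $\sum_{j\geq\ell}j^{-2}\leq2/\ell$, this gives $\sup_I|q|\leq C^\ell$.

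We also have $z_j\geq x_0+1$ and $z_{-j}\leq x_0-1$ for all $j\geq\ell$. So each linear factor is at least $1/2$ at $x_0$, and for $j\geq4$ the $j$-th pair is at least $1-5/j^2$ there. Hence $q(x_0)\geq1/C$.

\medskip\noindent{\bf Step 4: Size far away.} Write
\[
q(t)=\frac{W(t)\sin\pi t}{\pi t}\,\prod_{j=1}^{\ell-1}\Big(1-\frac{t^2}{j^2}\Big)^{-1}\prod_{\ell\leq|j|\leq N}\frac{j}{z_j}\cdot\frac{t-z_j}{t-j},
\]
and let $|t|>N$. Then $|W(t)\sin\pi t|\leq C(N/t)^2$, by Lemma \ref{lem:U} if $|t|\leq8N$ and directly from the formula for $W$ otherwise. The first product has modulus at most $C^\ell(\ell!)^2N^{2-2\ell}$.

In the second product, $|j|\leq|z_j|\leq N$ gives $|t-z_j|/|t-j|\leq1+4/N$. Further, $\log(1+2\eta/j)\geq2\eta/j-2/j^2$ for $\eta\in[0,1]$ and $j\geq1$. By \eqref{eq:z}, the second product therefore has modulus at most $CE^{-2}$. Lemma \ref{lem:lag} now yields
\[
|q(t)|\leq C^\ell\frac{(\ell!)^2}{N^{2\ell-1}E^2}\Big(\frac N{|t|}\Big)^3\leq C^\ell\,\Gamma\Big(\frac N{|t|}\Big)^3.
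\]
Lemma \ref{lem:test} and \eqref{eq:sign} give $c\,q(x_0)\leq\mu_*^+(I)\sup_I|q|+C^\ell\Gamma$, and Step 3 finishes the proof.
\end{proof}

\section{Signals Whose Peak Is Lost}\label{sec:ex}

We will replace $\delta_0$ by an alternating comb with a gap around the origin, plus a remainder supported far away. A dual polynomial makes the comb optimal, and the negative of the remainder serves as background.

\subsection{The Dual Polynomial}

Let $X=(2n/\pi)^2$ and $\chi(t)=X\sin^2(\pi t/2n)$. The even elements of $\calT_n$ are the polynomials of degree at most $n$ in $\chi$. On $[0,n]$,
\begin{equation}\label{eq:chi}
(2t/\pi)^2\leq\chi\leq t^2,\qquad \chi'^2=4\chi(1-\chi/X),\qquad \chi''=2\cos(\pi t/n).
\end{equation}

\begin{lem}\label{lem:zol}
Let $n\geq200$ and $0<\eps\leq1/30$. There are a polynomial $P$ of degree $n$ and a smooth increasing bijection $\theta:[0,n]\to[0,n-1]$ such that $p:=P\circ\chi=\cos\pi\theta$ on $[0,n]$, and:
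\begin{enumerate}[(a)]
\item $1/2\leq\theta'\leq1$ and $|\theta''(t)|\leq2/t$.
\item The inverse $\tau=\theta^{-1}$ satisfies $s+\eps\leq\tau(s)\leq s+1$ for $s\geq1$.
\item With $\xi=\chi\circ\tau$, the zeros of $P'$ are $\xi(1),\dots,\xi(n-2)$ and a point $-\gamma$ with $\gamma\geq1/(50\eps^2)$.
\end{enumerate}
\end{lem}

The proof is in Section \ref{sec:zolproof}.

\subsection{The Comb and the Background}

\begin{prop}\label{prop:ex}
Let $\ell\geq1$, $0<\eps\leq1/30$, $D\geq\max(10,5\ell)$ and $n\geq20D$. There are finitely supported real measures $\sigma_{in}$, $\sigma_{out}$ with $A\delta_0=A\sigma_{in}+A\sigma_{out}$ such that:
\begin{enumerate}[(a)]
\item $\sigma_{in}$ vanishes on $(-\ell-\eps,\ell+\eps)$, and is the unique solution of $\PTV$ for its own data.
\item $\sigma_{out}$ vanishes on $(-D,D)$, and $\Vert\sigma_{out}\Vert_{TV}\leq C^\ell/\Gamma(\ell,\eps)$.
\end{enumerate}
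\end{prop}

\begin{proof}
Let $N=\lceil D\rceil$, so that $N\leq1.1D$ and $8N+1\leq n/2$.

\medskip\noindent{\bf Step 1: An averaged interpolation formula.} For $i=0,\dots,\ell$, put
\[
o_i=\frac14+\frac{i+1}{2\ell+4}\in\Big(\frac14,\frac34\Big),\qquad s_i=J_i+o_i,
\]
where the $J_i$ are independent random integers with $\mathbb{P}(J_i=j)=w(j/N)/N$. (The averaging avoids a loss of a factor $\log D$.) The set $Y=\{\ell,\dots,n-1\}\cup\{s_0,\dots,s_\ell\}$ has $n+1$ elements. By Lagrange interpolation, every polynomial $Q$ of degree at most $n$ satisfies
\[
Q(0)=\sum_{s\in Y}L_sQ(\xi(s)),\qquad L_s=\prod_{s'\in Y\setminus\{s\}}\Big(1-\frac{\xi(s)}{\xi(s')}\Big)^{-1}.
\]
Applying this to the even parts of the elements of $\calT_n$ shows that
\[
\sigma=\mathbb{E}\sum_{s\in Y}\tfrac12L_s\big(\delta_{\tau(s)}+\delta_{-\tau(s)}\big)
\]
satisfies $A\sigma=A\delta_0$. Let $\sigma_{in}$ consist of the terms with $s<N$, and $\sigma_{out}$ of the others.

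For an integer $\ell\leq k<N$, exactly $k-\ell$ factors of $L_k$ are negative. So $\sigma_{in}$ satisfies \eqref{eq:kkt} for the polynomial $(-1)^\ell p$. Together with Lemma \ref{lem:zol}(b), this proves everything except the norm bound.

\medskip\noindent{\bf Step 2: The deterministic factors.} The node polynomial $\omega(x)=\prod_{k=\ell}^{n-1}(1-x/\xi(k))$ equals $G/H$, where
\[
G(x)=\Big(1-\frac xX\Big)\frac{P'(x)}{P'(0)},\qquad H(x)=\Big(1+\frac x\gamma\Big)\prod_{k=1}^{\ell-1}\Big(1-\frac x{\xi(k)}\Big).
\]
For $s\geq N$ we have $\xi(s)\leq4s^2$, and $\xi(k)\geq(2k/\pi)^2$. With the bound on $\gamma$, this gives
\begin{equation}\label{eq:H}
|H(\xi(s))|\leq C^\ell(1+\eps^2s^2)\frac{s^{2\ell-2}}{((\ell-1)!)^2}\leq\frac{C^\ell}{N\Gamma}\Big(\frac sN\Big)^{2\ell}.
\end{equation}

By \eqref{eq:bern}, $|P'(0)|=|p''(0)|/2\leq\pi^2/2$. At $t=\tau(k)$ with $k\geq1$ an integer, $|p''|=\pi^2\theta'^2\geq\pi^2/4$. Put $x=\xi(k)$. By \eqref{eq:chi}, $p''(t)=4x(1-x/X)P''(x)$ if $k\leq n-2$, and $p''(t)=-2P'(X)$ if $k=n-1$. In both cases,
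\begin{equation}\label{eq:G1}
|\xi(k)G'(\xi(k))|\geq1/8.
\end{equation}
If $N\leq s\leq3N$ and $\dist(s,\Z)\geq1/4$, then at $t=\tau(s)$ we have $|p'|=\pi\theta'|\sin\pi s|\geq1$, $\chi'\leq8N$ and $1-\chi/X\geq1/2$. Hence
\begin{equation}\label{eq:G2}
|G(\xi(s))|\geq1/(CN).
\end{equation}

\medskip\noindent{\bf Step 3: The random factors.} For $s\in[N,n-1]$ with $s-o_i\notin\Z$, we claim that
\begin{equation}\label{eq:V}
V_i(s):=\mathbb{E}\,\frac{\xi(s_i)}{\xi(s_i)-\xi(s)}\quad\text{satisfies}\quad|V_i(s)|\leq\frac{C\,(N/s)^2}{\dist(s-o_i,\Z)}.
\end{equation}
For $s\geq8N$ this follows from $\xi(s_i)\leq10N^2$ and $\xi(s)\geq(2s/\pi)^2\geq25N^2$. On $[N,8N]$, Lemma \ref{lem:zol}(a) and \eqref{eq:chi} give $\xi\leq CN^2$, $\xi'\geq N$ and $|\xi''|\leq C$. By Taylor's formula, for distinct $u,s$ in this interval,
\[
\Big|\frac{\xi(u)}{\xi(u)-\xi(s)}-\frac{\xi(s)}{\xi'(s)(u-s)}\Big|\leq C.
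\]
So $V_i(s)$ differs from $\frac{\xi(s)}{N\xi'(s)}U(s-o_i)$ by at most $C$, and Lemma \ref{lem:U} proves \eqref{eq:V}.

\medskip\noindent{\bf Step 4: Summation.} By independence, \eqref{eq:H}, \eqref{eq:G1} and \eqref{eq:V}, an integer node $k\geq N$ has weight
\[
|\mathbb{E}L_k|=\frac{|H(\xi(k))|}{|\xi(k)G'(\xi(k))|}\prod_{i=0}^\ell|V_i(k)|\leq\frac{C^\ell}{N\Gamma}\Big(\frac Nk\Big)^2.
\]
These weights sum to at most $C^\ell/\Gamma$. The node $s=j+o_i$ has weight
\[
\mathbb{P}(J_i=j)\,\frac{|H(\xi(s))|}{|G(\xi(s))|}\prod_{i'\neq i}|V_{i'}(s)|\leq\mathbb{P}(J_i=j)\,\frac{C^\ell}{\Gamma}\cdot\frac{(2\ell+4)^\ell}{i!\,(\ell-i)!},
\]
where we used \eqref{eq:G2} and $|o_i-o_{i'}|=|i-i'|/(2\ell+4)$. Summing over $j$ and $i$ gives at most $C^\ell\Gamma^{-1}4^\ell(\ell+2)^\ell/\ell!$, and $(\ell+2)^\ell/\ell!\leq e^{\ell+2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
If $0<\eps\leq1/30$, we apply Proposition \ref{prop:ex} directly. If $\eps=0$, we apply it with $(\ell,1/(30D))$, and if $\eps>1/30$ with $(\ell+1,1/(30D))$. In these two cases the gap is at least as large as required, and $\Gamma$ decreases by at most an absolute factor.

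Since $\Gamma\leq1$, the hypothesis on $c$ ensures $|c|(1+\Vert\sigma_{out}\Vert_{TV})\leq1$. Any $2n+2$ points support a nonzero real measure in $\ker A$. Choose such a measure $\lambda$ outside $(-D,D)$ and scale it so that
\[
\mu_0=c(\delta_0-\sigma_{out})+\lambda
\]
has norm $1$. Then $\mu_0$ is admissible and $A\mu_0=A(c\sigma_{in})$. The unique solution is $c\sigma_{in}$.
\end{proof}

\section{Consequences}\label{sec:cons}

\subsection{The Staircase}

\begin{proof}[Proof of Corollary \ref{cor:stairs}]
Take $\eps=KD^{-(2\ell+1-\kappa)/2}$ with $K>0$ fixed. The number $(2\ell+1-\kappa)/2$ lies in $(0,1)$, so $\ell\leq\eps D\leq D$ for large $D$. Then $\Gamma/|c|$ lies between $(\ell!)^2/(4K^2)$ and $(\ell!)^2/K^2$. Theorem \ref{th:main} gives $R\leq\ell+\eps$ if $K$ is large in terms of $\ell$, and $R\geq\ell+\eps$ if $K$ is small.
\end{proof}

\subsection{The Reach of Soft Certificates}

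In our setting, the condition of \cite[Theorem 3.2, Corollary 4.5]{Fl} asks for a complex trigonometric polynomial $g$ of degree at most $n$ with
\[
\re\int g\,d\mu_0\geq1,\qquad|g(0)|\leq\sigma,\qquad\sup_x|g(x)-a(x)g(0)|\leq1-t.
\]
Here $a$ is the autocorrelation of a filter, and $\sigma,t$ are parameters. The conclusion is a support point with $|a|\geq t/\sigma$. This places the point in $(-\Delta,\Delta)$ when $|a|<t/\sigma$ outside that interval. Whatever the filter, we then have
\begin{equation}\label{eq:cert}
\re\int g\,d\mu_0\geq1\qquad\text{and}\qquad|g|<1\ \text{ outside }(-\Delta,\Delta).
\end{equation}

\begin{prop}\label{prop:cert}
Let $0<\Delta\leq D\leq n/20$ and $T=T_{2n}(1/\cos\frac{\pi\Delta}{2n})$, where $T_{2n}$ is the Chebyshev polynomial. Then $\cosh\pi\Delta\leq T\leq\cosh(1.01\pi\Delta)$. If $0<|c|\leq1/T$, some admissible $\mu_0$ with peak weight $c$ has no $g$ satisfying \eqref{eq:cert}. If $|c|>2/(T+1)$, every such $\mu_0$ has one.
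\end{prop}
\begin{proof}
With $x=\pi\Delta/2n\leq\pi/40$, we have $T=\cosh(2n\int_0^x\sec u\,du)$, which gives the bounds on $T$.

For the first claim, take $\mu_0=c\delta_0+\lambda$ with $\lambda\in\ker A$ as above. If $g$ satisfies \eqref{eq:cert}, the even part of $\re g$ is a polynomial of degree at most $2n$ in $v=\cos(\pi t/2n)$, of modulus less than $1$ for $|v|\leq\cos x$. By Chebyshev's extremal property, $|\re g(0)|<T$. So $\re\int g\,d\mu_0<|c|T\leq1$, a contradiction.

For the second claim, take $g=s\sgn(c)\,T_{2n}(v/\cos x)$ with $s<1$ close to $1$. Then $\int g\,d\mu_0\geq s(|c|T-1+|c|)\geq1$.
\end{proof}

We close with some comments on the scope of the results.
\begin{itemize}
\item For $1\leq\Delta\leq D/C$ and $n\geq20D$, Theorem \ref{th:main} and Stirling's formula show that the logarithm of the inverse critical weight has order $\Delta\log(D/\Delta)$. For certificates it has order $\Delta$. So in this range they give the right order exactly when the separation is comparable to the radius, as it is in Example 4.7 of \cite{Fl}.
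\item The peaks of Section \ref{sec:ex} are lost by the program, although the data determine their positions very precisely. Let $\mu_0$ be admissible with $D\geq10$, and suppose that the translate by $x$, $|x|\leq D/2$, of another admissible signal has the same data. Lemma \ref{lem:test}, with $N=D/2$, $r=\lfloor D/2\rfloor$ and $q(t)=(t-x)\big(\frac{\sin(\pi t/r)}{\pi t/r}\big)^r$, gives $|x|\leq5D\pi^{-r}/|c|$.
\item The examples also limit any guarantee for complex signals, since their minimizers are unique among complex measures. The matching guarantee is proved for real signals only. We have not treated noise, radii below one cell, or measurements other than Fourier coefficients.
\end{itemize}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:lag}}\label{sec:lagproof}

Suppose first that $b_\ell-b_{-\ell}\geq2\ell+2$. Choose an interval of length $2\ell+2$ which contains $[-\Delta,\Delta]$ and lies between $b_{-\ell}$ and $b_\ell$, and move the origin to its midpoint. Then $\pm b_{\pm j}\geq j+1$. Taking $\eta_j=1/2$ for $|j|>\ell$ gives $E\geq(N+1)/(\ell+1)$, which suffices.

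Otherwise, move the origin to the midpoint of $b_{-\ell}$ and $b_\ell$. Then $b_{\pm\ell}=\pm(\ell+\delta)$ with $\eps\leq\delta<1$, and the shift is at most $\delta-\eps$. If $\delta=0$, take all $\eta_j=0$. So let $\delta>0$. Since $E\geq1$ for any choice of the $\eta_j$, it is enough to achieve $E\geq C^{-\ell}\delta N$.

\medskip\noindent{\bf Step 1: Comparison with a cosine.} Let $f(t)=\cos\pi(t-\ell)-p(t)$. This is a nonzero element of $\calT_n$, because $f(b_\ell)\neq0$. For $0<s<1$, the polynomial $\cos\pi(t-\ell)-sp(t)$ alternates strictly in sign on $\Z$. It thus has a zero in each $(j,j+1)$, and its degree allows no others. Letting $s\to1$ along a subsequence, we get
\[
f(t)=\mathrm{const}\cdot\prod_{j=-n}^{n-1}\sin\frac{\pi(t-\zeta_j)}{2n},\qquad\zeta_j\in[j,j+1].
\]
Extend the zeros by $\zeta_{j+2n}=\zeta_j+2n$. For $j>\ell$, put $\eta_j=\zeta_j-j$ and $\eta_{-j}=-j-\zeta_{-j-1}$.

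Let $j>\ell$ and $b_j<\infty$. The $\pi$-Lipschitz function $\arccos((-1)^{j-\ell}p)$ equals $\pi\eta_j$ at $\zeta_j$ and $0$ at $b_j$. Hence $|b_j-\zeta_j|\geq\eta_j$. Since $b_j\geq j+\delta>\zeta_j-\eta_j$, it follows that $b_j\geq\zeta_j+\eta_j=j+2\eta_j$. The same argument applies on the left.

\medskip\noindent{\bf Step 2: Growth on the imaginary axis.} Let $h=\ell+2$ and $\psi(x)=\frac12\log\frac{x^2+N^2}{x^2+h^2}$. The product formula for the sine gives
\[
\log\frac{|f(iN)|}{|f(ih)|}=\sum_{j\in\Z}\psi(\zeta_j),\qquad
2\sum_{j\geq0}\psi(j)=\log\frac Nh+\log\frac{\sinh\pi N}{\sinh\pi h}\geq\log\frac Nh+\pi(N-h).
\]
For each $j\geq0$, both $|\zeta_j|$ and $|\zeta_{-j-1}|$ lie in $[j,j+1]$. Moreover, $|\psi'(x)|\leq\min(1/(2h),1/x,N^2/x^3)$ for $x>0$. Use the three bounds for $j\leq\ell$, for $\ell<j\leq N$ and for $j>N$, respectively. This shows that $\sum_j\psi(\zeta_j)\geq2\sum_{j\geq0}\psi(j)-2-\log E$. As $|f(iN)|\leq2e^{\pi N}$ by \eqref{eq:bern}, we conclude that
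\begin{equation}\label{eq:E}
E\geq\frac{e^{-\pi h-2}}{2h}\,N\,|f(ih)|.
\end{equation}

\medskip\noindent{\bf Step 3: A lower bound for $|f(ih)|$.} We have
\[
\frac{d}{dx}\log|f(x+ih)|=\sum_{j=-n}^{n-1}\phi(x-\zeta_j),\qquad\phi(x)=\frac\pi{2n}\cdot\frac{\sin(\pi x/n)}{\cosh(\pi h/n)-\cos(\pi x/n)}.
\]
The function $\phi$ has mean zero, one maximum and one minimum per period, and $|\phi|\leq\pi/(2n\sinh(\pi h/n))\leq1/(2h)$. Its variation over a period is thus at most $2/h$. The sum is a Riemann sum for $\int\phi=0$ with mesh $1$, so its modulus is at most $2/h$.

Since $f$ has only real zeros, $|f(x+iy)|$ increases with $|y|$. Hence $|f|\leq e^2|f(ih)|$ on the square $|x|,|y|\leq h$. By Cauchy's estimate on the unit disc around $b_\ell$, the same bound holds for $|f'(b_\ell)|$. On the other hand, $p(b_\ell)=1$ and $p'(b_\ell)=0$, so
\[
f(b_\ell)^2+\pi^{-2}f'(b_\ell)^2=(\cos\pi\delta-1)^2+\sin^2\pi\delta=4\sin^2(\pi\delta/2)\geq4\delta^2.
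\]
Thus $|f(ih)|\geq\delta/C$, and \eqref{eq:E} gives $E\geq C^{-\ell}\delta N$. \qed

\subsection{Proof of Lemma \ref{lem:zol}}\label{sec:zolproof}

{\bf Step 1: The polynomial.} Let $\rho=(5\eps)^{-2}\geq36$. Minimize the maximum norm of $(x+\rho)Q(x)$ on $[0,X]$ over monic $Q$ of degree $n-1$. By Chebyshev's alternation theorem, a multiple $P$ of the minimizer satisfies $|P|\leq1$ on $[0,X]$ and $P(x_k)=(-1)^k$ at points $0\leq x_0<\dots<x_{n-1}\leq X$.

The zeros of $P$ are $-\rho$ and one point in each $(x_{k-1},x_k)$. By Rolle's theorem, the zeros of $P'$ are $x_1,\dots,x_{n-2}$ and one point $-\gamma$ between the two smallest zeros of $P$. In particular $x_{n-1}=X$. The polynomial increases on $(-\infty,-\gamma)$ and decreases on $(-\gamma,x_1)$. Let $\beta>\rho$ be given by $P(-\beta)=-1$.

If $\gamma\leq0$, then $x_0=-\gamma$, so $|P|\leq1$ on $[-\beta,X]$ with $n+1$ alternation points. Up to sign, $P$ is then the Chebyshev polynomial of that interval, and $x_0+\beta=(X+\beta)\sin^2(\pi/2n)$. This forces $\beta\leq X\tan^2(\pi/2n)<2$, a contradiction. So $\gamma>0$ and $x_0=0$, and $P(-\alpha)=1$ for some $\alpha\in(\gamma,\rho)$.

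\medskip\noindent{\bf Step 2: The phase.} We now know all $2n$ zeros of $1-P^2$. Comparing zeros and leading coefficients gives
\[
n^2(1-P^2)(x+\gamma)^2=P'^2\,x(X-x)(x+\alpha)(x+\beta).
\]
By \eqref{eq:chi}, it follows that $p=\cos\pi\theta$ with
\[
\theta(0)=0,\qquad\theta(n)=n-1,\qquad\theta'=\frac{\chi+\gamma}{\sqrt{(\chi+\alpha)(\chi+\beta)}},
\]
and $x_k=\xi(k)$. Logarithmic differentiation gives $0\leq\theta''/\theta'\leq\chi'/\chi\leq2/t$.

\medskip\noindent{\bf Step 3: The parameters.} Put $d=\beta-\gamma$. Since $\gamma<\alpha<\beta$, the number $\theta'$ lies between $\frac{\chi+\gamma}{\chi+\beta}$ and its square root. Therefore
\[
\frac d{2(\chi+\beta)}\leq1-\theta'\leq\frac d{\chi+\beta}.
\]
Integrate over $[0,n]$, using $\int_0^n(1-\theta')\,dt=1$ and $\int_0^n(\chi+\beta)^{-1}dt=n/\sqrt{\beta(\beta+X)}$. We obtain
\[
\frac2\pi\sqrt\beta\leq d\leq\frac{2\beta}n+\frac4\pi\sqrt\beta\leq\frac\beta2.
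\]
Hence $\gamma\geq\beta/2\geq\rho/2$ and $\theta'\geq1/2$, which proves (a) and (c). Also $\beta\leq2\gamma\leq2\rho$. So on $[0,1]$, where $\chi\leq1$,
\[
1-\theta'\geq\frac{\sqrt\beta}{\pi(1+\beta)}\geq\frac{36}{37\pi\sqrt{2\rho}}\geq\eps.
\]
The function $t-\theta(t)$ is increasing, is at least $\eps$ at $t=1$, and equals $1$ at $t=n$. This proves (b). \qed

\end{document}
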